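\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Hin}{\mathrm{H}^{in}_{\infty}}
\newcommand{\Hout}{\mathrm{H}^{out,\,tot}_{\infty}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HW}{\mathrm{HW}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{Revisiting Linear Correctors: A Counting Proof of the Tight Min-Entropy Bound for Independent Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A linear corrector compresses the raw bits of a true random number generator (TRNG) by multiplying them by the generator matrix of a binary linear code.
For raw bits that are independent and have a known lower bound on their min-entropy, Gruji\'{c} and Verbauwhede obtained a tight output min-entropy bound from the code's weight distribution.
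Their proof goes through coset inequalities and the MacWilliams identity, while the known short proof goes through Fourier inversion.
In this paper, we prove the same bound under the same assumptions with none of these tools.
We treat each raw bit as being, at random, either a fair coin or stuck at a constant.
The bound then reduces to the equality of the row rank and the column rank of a matrix.
The argument has one inequality, no induction and no signed sums.
Its equality case shows that the bound is tight and identifies a most probable output.
\end{abstract}

\begin{IEEEkeywords}
Min-entropy, true random number generator, linear correctors, weight distribution, bit-fixing sources.
\end{IEEEkeywords}

\section{Introduction}
\label{Sec:Introduction}

\IEEEPARstart{P}{hysical} noise sources deliver biased bits, and the bias changes from one device to another and over time.
The designer of a true random number generator (TRNG) therefore seldom knows more than a lower bound on the entropy of each raw bit.
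When this bound is too low for cryptographic use, the bits are compressed by a post-processing function, and standards such as NIST SP 800-90B \cite{Turan2018} ask for the entropy of the result to be assessed.
An entropy bound is easier to rely on in such an assessment if its proof can be checked at a glance.

One of the cheapest post-processing functions is the \textit{linear corrector}, which goes back to Dichtl \cite{Dichtl2007} and Lacharme \cite{Lacharme2008,Lacharme2009}.
It maps a row vector $\mathcal{X}$ of $n$ raw bits to the $k$ bits
\begin{equation}
	\mathcal{Y} = \bs{G}\mathcal{X}^{\intercal},
\end{equation}
where $\bs{G}$ generates a binary linear $[n,k,d]$-code.
Suppose that the raw bits are independent, each with min-entropy at least $\Hin$, and write
\begin{equation}\label{eq:eps}
	\varepsilon = 2^{1-\Hin}-1.
\end{equation}
Lacharme's bound, in the form quoted in \cite{Grujic2024}, guarantees $k-\log_2(1+2^k\varepsilon^d)$ bits of output min-entropy.
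Gruji\'{c} and Verbauwhede \cite[Thm.~2]{Grujic2024} sharpened it to the tight bound
\begin{equation}\label{eq:bound}
	\Hout \geq -\log_2\left(2^{-k}\sum_{i=0}^{n}\mathfrak{A}_i\,\varepsilon^i\right),
\end{equation}
where $\mathfrak{A}_i$ counts the codewords of weight $i$, and used it to select considerably more efficient correctors.
Their proof takes several pages.
The simplest earlier proof that we know of is by Fourier analysis \cite{Skorski2025}.

\subsection{Our Contributions}

We give a counting proof of (\ref{eq:bound}) for every binary linear code and for independent raw bits whose biases may differ in both size and direction.
Its starting point is that $\varepsilon$ is a probability: every such bit can be produced by a device that is stuck with probability $\varepsilon$ and tosses a fair coin otherwise.
The argument of the logarithm in (\ref{eq:bound}) is then a probability as well, namely that a random codeword is zero in all fair coordinates.
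If the fair columns of $\bs{G}$ have rank $r$, this happens with probability $2^{-r}$, and no output has probability above $2^{-r}$.
Averaging finishes the proof.

Compared with \cite{Grujic2024}, the proof needs no coset inequalities, inductions or dual code.
Compared with the Fourier proof, it needs no characters, inversion formula or piling-up lemma.
Tightness and the coset-coset inequality of \cite{Grujic2024} both follow from the equality case.
These statements are all known, and the ingredients that we use are classical, as detailed in Section~\ref{Sec:Previous}.
Our contribution is the way in which they are combined into a proof.

\section{Preliminaries}
\label{Sec:Preliminaries}

This section fixes the notation, which is kept close to that of \cite{Grujic2024}, and the few coding terms that we need.

\subsection{Notations and Definitions}

Fixed vectors and matrices over $\mathbb{F}_2$ are set in bold, and random objects in calligraphic letters.
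The coordinates of an $n$-bit vector $\bs{x}$ are $\bs{x}[0],\dots,\bs{x}[n-1]$, and its Hamming weight $\HW(\bs{x})$ is the number of ones among them.
We write $\Prob$ for probability, $\mathbb{E}$ for expectation and $p_j=\Prob[\mathcal{X}[j]=1]$.
The total min-entropy of the output is
\begin{equation}
	\Hout = -\log_2 \max_{\bs{y}} \Prob[\mathcal{Y}=\bs{y}].
\end{equation}
Likewise, raw bit $j$ has min-entropy at least $\Hin$ when $\max\{p_j,1-p_j\}\leq 2^{-\Hin}=(1+\varepsilon)/2$, that is, when
\begin{equation}\label{eq:floor}
	\min\{p_j,\,1-p_j\} \geq \frac{1-\varepsilon}{2}.
\end{equation}
The min-entropy of a bit is at most 1, so $\Hin>0$ gives $0\leq\varepsilon<1$.

\subsection{Coding Theory}

Let $\bs{G}$ be a binary $k\times n$ matrix of rank $k$.
As $\bs{u}$ runs through the $k$-bit row vectors, $\bs{u}\bs{G}$ runs once through the codewords of the $[n,k]$-code $C_0$ generated by $\bs{G}$.
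The numbers $\mathfrak{A}_i$ of codewords with Hamming weight $i$ form the weight distribution of $C_0$, and the least $i>0$ with $\mathfrak{A}_i>0$ is its minimum distance $d$.

\noindent\textit{Example:} The matrix $\bs{G}=\left(\begin{smallmatrix}1&1&0\\0&1&1\end{smallmatrix}\right)$ generates $C_0=\{000,110,011,101\}$.
Here $\mathfrak{A}_0=1$ and $\mathfrak{A}_2=3$, so (\ref{eq:bound}) says that no output has probability above $(1+3\varepsilon^2)/4$.

\section{Previous Work}
\label{Sec:Previous}

Gruji\'{c} and Verbauwhede \cite{Grujic2024} identify the outputs of the corrector with the cosets of the dual code.
Extending an inequality of Sullivan \cite{Sullivan1967}, they show by double induction that the coset of a most probable input is a most probable coset.
A further induction moves the biases to their extreme value one at a time, and the MacWilliams identity \cite{MacWilliams1963} leads back from the dual code to $C_0$.

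They also report a reviewer's remark that the Fourier techniques of Redinbo \cite{Redinbo1973} and Meneghetti \cite{Meneghetti2017} give the same results.
Such techniques were applied to correctors by Lacharme \cite{Lacharme2008,Lacharme2009}, Zhou and Bruck \cite{Zhou2012}, and Tomasi et al.\ \cite{Tomasi2017}.
Sk\'{o}rski et al.\ \cite[Thm.~3 and Cor.~2]{Skorski2025} wrote out a short Fourier proof of (\ref{eq:bound}), together with the exact largest output probability.
Wu \cite[Lemma~2]{Wu2026} recently used the same computation to show that zero is a most probable output when all $p_j\leq 1/2$.

Our proof draws on three other ideas.
First, obtaining a biased bit by randomly replacing a constant with a fair coin is the usual description of noise on the Boolean cube \cite[Sec.~2.4]{ODonnell2014}.
The same splitting underlies the random-cluster representation of the Ising model \cite{Fortuin1972}.
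Second, sources made of fair and constant bits are the bit-fixing sources of Chor et al.\ \cite{Chor1985}, who related linear extraction from them to linear codes.
Zhou and Bruck \cite{Zhou2012} study these sources too, but as a model separate from independent biased bits, which they treat by the Fourier method.
Third, the expression of the weight distribution through ranks of sets of columns is Greene's theorem \cite{Greene1976}; see also Barg \cite{Barg2002}.
The count of codewords vanishing on a set of coordinates, on which it rests, appears already in \cite{MacWilliams1963}.
The equalities in our proof rederive a form of Greene's theorem, so we do not need to assume it.
We are not aware of an earlier derivation of (\ref{eq:bound}) from these ideas.

\section{Proving the Min-entropy Bound}
\label{Sec:Proof}

We begin with the one fact from linear algebra that the proof uses.

\begin{lemma}[standard]\label{lemma:rank}
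Let $\bs{M}$ be a binary $k\times n$ matrix of rank $r$, and let $\mathcal{U}$ and $\mathcal{V}$ be uniform row vectors of $k$ and $n$ bits.
Then each of $\bs{M}\mathcal{V}^{\intercal}$ and $\mathcal{U}\bs{M}$ is uniform on a subspace with $2^r$ elements.
\end{lemma}

\begin{proof}
Their ranges are the column space and the row space of $\bs{M}$, both of dimension $r$.
A linear map takes all its values equally often, since the preimage of each value is a translate of the kernel.
\end{proof}

We can now prove the main theorem directly.

\begin{theorem}[{\cite[Thm.~2]{Grujic2024}}]\label{thm:main}
Suppose that the $n$ bits of $\mathcal{X}$ are independent, with possibly different distributions, and that each has min-entropy at least $\Hin>0$.
If $\bs{G}$ generates a binary linear $[n,k]$-code with weight distribution $(\mathfrak{A}_i)_{i=0}^n$, then $\mathcal{Y}=\bs{G}\mathcal{X}^{\intercal}$ satisfies
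\begin{equation*}
	\Hout \geq -\log_2\left(2^{-k}\sum_{i=0}^{n}\mathfrak{A}_i\left(2^{1-\Hin}-1\right)^i\right).
\end{equation*}
\end{theorem}

\begin{proof}
With $\varepsilon$ as in (\ref{eq:eps}), independently give each coordinate $j$ the state
\begin{equation}\label{eq:states}
	\begin{array}{ll}
	\textit{fair}, & \text{with probability } 1-\varepsilon,\\[2pt]
	\textit{stuck at } 1, & \text{with probability } p_j-\frac{1-\varepsilon}{2},\\[2pt]
	\textit{stuck at } 0, & \text{with probability } 1-p_j-\frac{1-\varepsilon}{2}.
	\end{array}
\end{equation}
These numbers sum to 1 and are non-negative by (\ref{eq:floor}).
Filling the fair coordinates with independent fair coin tosses gives independent bits with 1-probabilities $p_j$, so we may assume that $\mathcal{X}$ is generated in this way.
Let $\mathcal{M}$ be $\bs{G}$ with its stuck columns set to zero, and let $\mathcal{U}$ be an independent uniform $k$-bit row vector.

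Given the list $\mathcal{S}$ of states, $\mathcal{Y}$ is a constant plus the image of a uniform vector under $\mathcal{M}$.
By Lemma~\ref{lemma:rank}, for every $\bs{y}$,
\begin{equation}\label{eq:key}
	\Prob[\mathcal{Y}=\bs{y}\mid\mathcal{S}] \leq 2^{-\operatorname{rank}\mathcal{M}} = \Prob[\,\mathcal{U}\mathcal{M}=\bs{0}\mid\mathcal{S}].
\end{equation}
For a fixed $\bs{u}$, we have $\bs{u}\mathcal{M}=\bs{0}$ exactly when all ones of the codeword $\bs{u}\bs{G}$ lie in stuck coordinates, which has probability $\varepsilon^{\HW(\bs{u}\bs{G})}$.
Averaging (\ref{eq:key}) over $\mathcal{S}$ therefore gives
\begin{equation}\label{eq:average}
	\Prob[\mathcal{Y}=\bs{y}] \leq \Prob[\,\mathcal{U}\mathcal{M}=\bs{0}] = 2^{-k}\sum_{i=0}^{n}\mathfrak{A}_i\,\varepsilon^i,
\end{equation}
which is the claim.
\end{proof}

\noindent\textit{Example:} In the matrix of Section~\ref{Sec:Preliminaries}, any two columns are linearly independent.
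Thus $\mathcal{M}$ has rank 0 with probability $\varepsilon^3$, rank 1 with probability $3\varepsilon^2(1-\varepsilon)$, and rank 2 otherwise.
The mean of $2^{-\operatorname{rank}\mathcal{M}}$ is $\frac14+\frac34\varepsilon^3+\frac34\varepsilon^2(1-\varepsilon)=(1+3\varepsilon^2)/4$, as expected.

The inequality in (\ref{eq:key}) is an equality whenever $\bs{y}$ can still be reached with the given stuck bits.
This observation settles tightness.
It also gives the exact output min-entropy when the $p_j$ are known, which was found by the Fourier method in \cite[Thm.~3]{Skorski2025}.

\begin{corollary}\label{cor:exact}
Let $\mathcal{X}$ have independent bits with arbitrary 1-probabilities $p_j$, let $\bs{x_{max}}$ be a most probable value of $\mathcal{X}$, and let $\bs{G}$ generate a binary linear $[n,k]$-code $C_0$.
Then $\bs{G}\bs{x}_{\bs{max}}^{\intercal}$ is a most probable value of $\mathcal{Y}=\bs{G}\mathcal{X}^{\intercal}$, and its probability is
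\begin{equation}\label{eq:exact}
	2^{-k}\sum_{\bs{c}\in C_0}\ \prod_{j:\,\bs{c}[j]=1}|1-2p_j|.
\end{equation}
In particular, Theorem~\ref{thm:main} holds with equality when every raw bit has min-entropy exactly $\Hin$.
\end{corollary}

\begin{proof}
In (\ref{eq:states}), replace $\varepsilon$ by $\varepsilon_j=|1-2p_j|$ for coordinate $j$.
Since $(1-\varepsilon_j)/2=\min\{p_j,1-p_j\}$, this coordinate can be stuck only at $\bs{x_{max}}[j]$.
The input $\bs{x_{max}}$ is therefore possible under every list of states that occurs.
Hence (\ref{eq:key}) holds for all $\bs{y}$, and with equality for $\bs{y}=\bs{G}\bs{x}_{\bs{max}}^{\intercal}$.
Its right side now averages to (\ref{eq:exact}), because coordinate $j$ is stuck with probability $\varepsilon_j$.
If every bit has min-entropy $\Hin$, then all $\varepsilon_j$ equal $\varepsilon$, and (\ref{eq:exact}) is the right side of (\ref{eq:average}).
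\end{proof}

If $\bs{G}$ is taken to be a parity-check matrix of some code, the preimages of the outputs are the cosets of that code.
Corollary~\ref{cor:exact} then says that, for independent bits, no coset is more probable than the one containing $\bs{x_{max}}$.
This is the coset-coset inequality \cite[Thm.~1]{Grujic2024}, the longest step of the original proof.

\section{Comparison of the Proofs}
\label{Sec:Comparison}

In this section, we set our argument beside the earlier ones, first by the tools that it needs and then by what it shows about the bound.

\subsection{Required Tools}

In its most compact form, the Fourier proof reads
\begin{align*}
	\Prob[\mathcal{Y}=\bs{y}]
	&= 2^{-k}\sum_{\bs{u}}(-1)^{\bs{u}\bs{y}}\,\mathbb{E}\big[(-1)^{\bs{u}\bs{G}\mathcal{X}^{\intercal}}\big]\\
	&= 2^{-k}\sum_{\bs{u}}(-1)^{\bs{u}\bs{y}}\prod_{j:\,(\bs{u}\bs{G})[j]=1}(1-2p_j)\\
	&\leq 2^{-k}\sum_{\bs{u}}\varepsilon^{\HW(\bs{u}\bs{G})}.
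\end{align*}
The first step is the inversion formula, which rests on the orthogonality of characters.
The second is the piling-up lemma for the bias of an XOR of independent bits, and the third discards the signs.
The corresponding form of our proof is
\begin{align*}
	\Prob[\mathcal{Y}=\bs{y}] &\leq \mathbb{E}\big[2^{-\operatorname{rank}\mathcal{M}}\big]\\
	&= \Prob[\,\mathcal{U}\mathcal{M}=\bs{0}] = 2^{-k}\sum_{\bs{u}}\varepsilon^{\HW(\bs{u}\bs{G})}.
\end{align*}
Both chains have three steps, so our saving over the Fourier proof is in the tools and not in the number of lines.
The Fourier proof computes the entire output distribution as a signed sum before estimating it.
Ours never computes that distribution, and every quantity in it is the probability of an event.
Table~\ref{tab:tools} lists what each proof uses.
The Fourier formula remains the appropriate tool for the $\ell_2$ and total variation estimates of \cite{Skorski2025}, which we do not address.

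\begin{table}[t]
	\caption{Tools Used in the Proofs of Theorem~\ref{thm:main}}
	\label{tab:tools}
	\centering
	\begin{tabular}{@{}lp{0.66\linewidth}@{}}
		\toprule
		Proof & Tools\\
		\midrule
		Cosets \cite{Grujic2024} & Sullivan's lemma on coset leaders, double induction, induction over the biases, dual code, MacWilliams identity\\[3pt]
		Fourier \cite{Skorski2025} & Characters of $\mathbb{F}_2^k$, inversion formula, piling-up lemma, estimate of a signed sum\\[3pt]
		This work & Conditioning on the stuck bits, equality of row rank and column rank\\
		\bottomrule
	\end{tabular}
\end{table}

\subsection{Meaning of the Bound}

Consider any source covered by Theorem~\ref{thm:main}, generated as in (\ref{eq:states}), and an adversary who is told which bits are stuck and at which values.
This adversary faces $2^{\operatorname{rank}\mathcal{M}}$ equally likely outputs.
The best guess therefore succeeds with probability exactly $\mathbb{E}[2^{-\operatorname{rank}\mathcal{M}}]$, which is the right side of (\ref{eq:average}).
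Theorem~\ref{thm:main} says only that an adversary without this information does no better.

The same picture explains why unequal biases need no separate treatment.
The $p_j$ affect only the values at which bits are stuck.
These values translate the set of possible outputs and leave its size unchanged.

\section{Conclusion}
\label{Sec:Conclusion}

We have proved the tight output min-entropy bound of Gruji\'{c} and Verbauwhede for binary linear correctors with independent raw bits by splitting each bit into a fair and a stuck part.
Once the stuck bits are known, the columns of a single matrix count the possible outputs, and its rows give the fraction of codewords that vanish on the fair coordinates.
The bound, its tightness and the coset-coset inequality all follow from the agreement of the two ranks.

\end{document}
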